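# Matching the Posterior Mean to the Posterior Mode and the Conditional MLE in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yanagimoto and Miyata compared the gap between a posterior mean and a mode under two priors, with remainder $O(n^{-2})$, for a fixed dimension and a weak penalty. We prove a sharp finite-sample form of their theorem that holds in an arbitrary norm, with constants free of the dimension $d$. We then correct their pair of priors. In analytic exponential families, the corrected posterior mean of the canonical parameter equals the posterior mode up to $e^{-cn}$, even when $d$ is proportional to $n$. An example shows that no prior can attain a faster than exponential rate. For $K$ two-by-two tables with group size $m$, the conditional MLE is matched up to $e^{-cm}$ whenever $\log(K+1)\le cm$.

**AMS 2020 subject classification:** Primary 62F15; secondary 62F10, 41A60

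**Keywords:** Conditional MLE, high dimension, Jeffreys prior, matching prior, nuisance parameter, posterior mode

## 1. Introduction

The conditional maximum likelihood estimator (MLE) is most valuable when nuisance parameters are numerous. Let $\theta=(\xi,\psi)\in\mathbb R^d$, and suppose that the density of a sample of size $n$ factors as
$$p(x|\theta)=pm(t|\xi,\psi)\,pc(x|t,\psi).$$
Yanagimoto and Miyata (2024) observed that the conditional MLE of $\psi$ is a component of the posterior mode $\hat\theta_r$ under the profile marginal likelihood (PML) prior $\pi_r\propto1/pm(t|\hat\xi(\psi),\psi)$. Their Theorem 2.1 states, for general priors $\pi_r$, $\pi_N$ and $\pi_A=\pi_r\pi_N$, that the posterior means under $\pi_A$ and $\pi_N$ satisfy
$$\mathrm E^A[g(\theta)]-g(\hat\theta_r)=\mathrm E^N[g(\theta)]-g(\hat\theta_{ML})+O(n^{-2}).\tag{1.1}$$
In an exponential family, taking the Jeffreys prior $\pi_J$ for $\pi_N$ then matches the posterior mean of the canonical parameter to $\hat\theta_r$ up to $O(n^{-2})$. The theorem assumes that $d$ is fixed and that $\hat\theta_r-\hat\theta_{ML}=O(1/n)$. Both assumptions fail when there are many strata.

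Our aim is to remove these assumptions and to find how accurate matching can be. There are three gains. We state the first two for the Euclidean norm and $d\le cn$.

First, the remainder in (1.1) is $O\{\rho(d/n+\nu)\}$, apart from tail terms. Here $n\rho$ and $n\nu$ bound the derivatives of $\log\pi_r$ and $\log\pi_N$, and $\rho$ and $\nu$ need not tend to zero. This bound is attained.

Second, the Jeffreys prior can leave an error of order $(d/n)^2$, which exceeds the sampling error of a coordinate once $d\gg n^{3/4}$. We define priors $\pi_L$ whose error is at most $\{C(d+L)/n\}^{L+1}+Ce^{-cn}$. Taking $L$ proportional to $n$ replaces the rate $n^{-2}$ by $e^{-cn}$, which is optimal up to the constant in the exponent.

Third, the theorems hold in any norm. The maximum norm lets us treat the conditional MLE with exponentially many strata.

Section 2 defines the priors and proves the two theorems. Section 3 gives examples and lower bounds, and Section 4 treats strata. Earlier work and the limits of the results are discussed in Section 5.

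## 2. Corrected priors and basic properties

The sample is fixed throughout. Write $V(\theta)=-\log p(x|\theta)$ and $\Psi=V-\log\pi_r$.

### 2.1. Definitions

**Definition 1.** Let $\Psi$ be smooth with positive definite Hessian on an open convex set $\Omega$, and put
$$\Gamma(z,\theta)=\Psi(z)-\Psi(\theta)-\nabla\Psi(\theta)^\top(z-\theta).$$
Define $a_1,a_2,\dots$ by requiring, for all $k\ge1$ and $\theta\in\Omega$, that
$$(2\pi s)^{-d/2}\int\exp\Big\{-\frac{\Gamma(z,\theta)}s+\sum_{j=1}^ks^{j-1}a_j(z)\Big\}dz=1+O(s^k)\qquad(s\downarrow0),\tag{2.1}$$
where the integral is over a small neighborhood of $\theta$. The *corrected prior of order $L$* is
$$\pi_L\propto\pi_r\exp(a_1+\dots+a_L)\,1_\Omega .$$
The posterior mean under $\pi_L$ is written $\mathrm E^{(L)}$.

In the Laplace expansion of the logarithm of the left side of (2.1), the coefficient of $s^{j-1}$ is $a_j(\theta)$ plus an expression in $\nabla^2\Psi,a_1,\dots,a_{j-1}$ and their derivatives at $\theta$. Hence the $a_j$ exist and are unique. With subscripts for derivatives, $(\Psi^{ij})=(\nabla^2\Psi)^{-1}$ and summation over repeated indices,
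$$a_1=\tfrac12\log\det\nabla^2\Psi,\qquad a_2=\tfrac16\Psi_{ijk}\Psi_{i'j'k'}\Psi^{ii'}\Psi^{jj'}\Psi^{kk'}-\tfrac18\Psi_{ijkl}\Psi^{ij}\Psi^{kl}.\tag{2.2}$$
For the canonical parameter of an exponential family, $\pi_L$ involves the data only if $\pi_r$ does. If $\pi_r$ is flat, $\pi_1$ is the Jeffreys prior.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$. Multilinear maps carry the induced operator norms. For $f$ of class $C^k$, put $\|f\|_k=\max_{0\le j\le k}\sup_B\|D^jf\|$.

**Definition 2.** For a positive definite matrix $J$ and $Z\sim\mathrm N(0,J^{-1})$, set
$$\sigma^2=\sup_{\|l\|\le1}\mathrm E\,l(Z)^2,\quad \epsilon=\sup_{\|Q\|\le1}|\mathrm E\,Q(Z,Z)|,\quad \omega^2=\mathrm E\|Z\|^2,\quad \Lambda=\sup_{z\in B}z^\top Jz,$$
where $l$ ranges over linear forms and $Q$ over bilinear forms. Write $\Delta f=\sum J^{ij}\partial_i\partial_jf$, where $(J^{ij})=J^{-1}$.

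These definitions give $\sigma^2\le\epsilon\le\omega^2$, $d\le\Lambda\epsilon$ and $\|J^{-1}\nabla f\|\le\sigma^2\|Df\|$. By duality, $\|\mathrm E\,Q(Z,Z)\|\le\epsilon\|Q\|$ also for vector-valued $Q$.

For the Euclidean norm and $J=nI$ we have $\sigma^2=1/n$, $\epsilon=\omega^2=d/n$ and $\Lambda=n$. For the maximum norm,
$$\sigma^2=\max_iJ^{ii},\qquad\epsilon\le C\sigma^2,\qquad\omega^2\le C\sigma^2\log(2d).\tag{2.3}$$
The middle bound is Grothendieck's inequality (see Pisier, 2012).

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the number $b$ in the hypotheses. A hypothesis such as $\omega\le c$ means that $\omega$ is below a sufficiently small such constant.

### 2.2. Finite-sample relations

Put $\kappa=1/144$ and assume $\omega\le c\le\kappa$. We smooth the norm by setting
$$q(\theta)=\mathrm E\|\theta+Z\|,\qquad W=\{q<1\}.$$
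The function $q$ is smooth, convex and 1-Lipschitz, and $\|\theta\|\le q(\theta)\le\|\theta\|+\kappa$. Thus $\frac12B\subset W\subset B$. Convexity and the heat equation give
$$Dq(\theta)[\theta]\ge q(\theta)-\kappa,\qquad0\le\Delta q(\theta)=\frac{d}{da}\mathrm E\|\theta+aZ\|\Big|_{a=1}\le\kappa.\tag{2.4}$$
Let $\chi$ be a fixed smooth nonincreasing function of $q$, equal to 1 for $q\le1/4$ and to 0 for $q\ge1/2$. Then $\|D\chi\|$ and $|\Delta\chi|$ are at most $C$, and both vanish where $q\le1/4$.

**Lemma 2.1.** Let $U\in C^2(B)$, and suppose that $F=J^{-1}\nabla U$ satisfies
$$\|F(\theta)-\theta\|\le\|\theta\|/2+2\kappa\quad\text{on }B.\tag{2.5}$$

(i) For $0<s\le1$, the probability measure on $W$ with density proportional to $e^{-U/s}$ gives the set $\{q>1/12\}$ mass at most $\delta_s=5\exp\{-2\kappa^2/(s\sigma^2)\}$.

(ii) If a probability measure $\mu$ on $\mathbb R^d$ has a log-concave density proportional to $e^{-U}$ on $B$, then $\int_{\|\theta\|>1/2}e^{\|\theta\|}d\mu\le C\delta_1$.

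*Proof.* (i) Let $\lambda=\kappa/(s\sigma^2)$ and $\varphi(q)=e^{\lambda q}\zeta(q)$, where $\zeta\ge0$ is smooth, nonincreasing and zero near $[1,\infty)$. Integration by parts gives
$$\mathrm E\big[\varphi(q)\{Dq[F]-s\Delta q\}\big]=s\,\mathrm E\big[\varphi'(q)\nabla q^\top J^{-1}\nabla q\big]\le\kappa\,\mathrm E\varphi(q).$$
By (2.4) and (2.5), the expression in braces is at least $q/2-4\kappa$. Letting $\zeta$ increase to $1_{\{q<1\}}$, we get $\mathrm E[e^{\lambda q}(q/2-5\kappa)]\le0$. The integrand is at least $-5\kappa e^{10\kappa\lambda}$ everywhere, and at least $\kappa e^{12\kappa\lambda}$ where $q>12\kappa=1/12$. This proves (i).

(ii) Let $B_0=\frac1{12}B$, $B_1=\frac12B\setminus B_0$ and $C_j=\{2^{j-1}<\|\theta\|\le2^j\}$ for $j\ge0$. Since $\delta_1$ is small, (i) gives $\mu(B_1)\le2\delta_1\mu(B_0)$. For $\alpha=2^{-j}/3$ we have $(1-\alpha)B_0+\alpha C_j\subset B_1$. The Prékopa–Leindler inequality gives $\mu(B_0)^{1-\alpha}\mu(C_j)^\alpha\le\mu(B_1)$. Hence $\mu(C_j)\le(2\delta_1)^{3\cdot2^j}$. Multiply by $e^{2^j}$ and sum. ∎

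**Lemma 2.2.** Let $U$ and $\tilde U$ be as in Lemma 2.1, with $\|DF-I\|_0\le1/2$ and $\|F-\tilde F\|_0\le\rho$. Let $\mu$ and $\tilde\mu$ be the probability measures on $W$ with densities proportional to $e^{-U}$ and $e^{-\tilde U}$. For every 1-Lipschitz $f$,
$$\Big|\int f\,d\mu-\int f\,d\tilde\mu\Big|\le2\rho+Ce^{-c/\sigma^2}.$$

*Proof.* Let $Z_t$ be a Brownian motion with covariance $J^{-1}$. Consider $dX_t=-F(X_t)dt+\sqrt2\,dZ_t$, reflected at $\partial W$ along the normal for the inner product $J$. Since $W$ is convex and $F$ is Lipschitz, there is a unique strong solution (Tanaka, 1979). The boundary is smooth and the Neumann generator is symmetric in $L^2(\mu)$, so the solution started from $\mu$ is stationary. Define $\tilde X$ likewise, with the same $Z_t$.

Apply Itô's formula to $1-\chi(X_t)$, stopped when $q(X_t)\ge1/2$. By stationarity and Lemma 2.1, the probability of stopping by time $T$ is at most
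$$\int(1-\chi)d\mu+T\int\big|\Delta\chi-D\chi[F]\big|d\mu\le C(1+T)\delta_1.$$
The same holds for $\tilde X$. If neither process is stopped, there is no reflection, and $Y=X-\tilde X$ satisfies $\|\dot Y+Y\|\le\|Y\|/2+\rho$. Gronwall's inequality then gives $\|Y_T\|\le2e^{-T/2}+2\rho$. In all cases $\|Y_T\|\le2$. Take $T=\sigma^{-2}$. ∎

Now place $\hat\theta_{ML}$ at the origin, assume that $B$ lies in the parameter space, and write
$$S=J^{-1}\nabla V,\qquad R=J^{-1}\nabla\log\pi_r,\qquad G=J^{-1}\nabla\log\pi_N.$$
The contribution of distant parameter values is measured by
$$\mathcal T(g)=(\mathrm E^A+\mathrm E^N)\big[(1+|g|)1_{\{\|\theta\|>1/2\}}\big].$$

**Theorem 2.1.** Suppose that $S(0)=0$ and
$$\|DS-I\|_0\le\tfrac14,\qquad\|S\|_3\le b,\qquad\|R\|_2\le\rho,\qquad\|G\|_1\le\nu,$$
with $\omega,\rho,\nu\le c$. Then $p(x|\theta)\pi_r(\theta)$ has a unique maximizer $\hat\theta_r$ in $B$. For every $g$ with $\|g\|_3\le1$,
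$$\Big|\{\mathrm E^A[g]-g(\hat\theta_r)\}-\{\mathrm E^N[g]-g(\hat\theta_{ML})\}\Big|\le C\rho(\epsilon+\nu)+Ce^{-c/\sigma^2}+\mathcal T(g).\tag{2.6}$$
The term $\mathcal T(g)$ can be dropped if both posteriors are log-concave and $|g|\le be^{\|\theta\|}$.

*Proof.* The map $\theta\mapsto\theta-S(\theta)+R(\theta)$ is a contraction of $2\rho B$ into itself. Its fixed point $\hat\theta_r$ is a stationary point of $\Psi$. Since $\|J^{-1}\nabla^2\Psi-I\|\le1/2$, the function $\Psi$ is strictly convex on $B$, and the first claim follows.

Let $(F,z)$ stand for $(S,0)$ under $\pi_N$ and for $(S-R,\hat\theta_r)$ under $\pi_A$. Define the row vector
$$\ell(\theta)=\Big(\int_0^1Dg(z+v(\theta-z))\,dv\Big)\Big(\int_0^1DF(z+v(\theta-z))\,dv\Big)^{-1}.$$
Then $g(\theta)-g(z)=\ell(\theta)F(\theta)$.

The posterior density is $e^{-U}$ with $J^{-1}\nabla U=F-G$, and this field satisfies (2.5). Write $\mathrm E_W$ for the posterior mean conditional on $W$. Integrate the divergence of $\chi e^{-U}J^{-1}\ell^\top$ and remove $\chi$ by Lemma 2.1(i). This gives
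$$\mathrm E_W[g]-g(z)=\mathrm E_W[T]+O(\delta_1),\qquad T=\sum J^{ij}\partial_i\ell_j+\ell G.\tag{2.7}$$
This identity and the bound $|T|\le C(\epsilon+\nu)$ need only $\|g\|_2\le1$.

Distinguish the two cases by subscripts $N$ and $A$. The inverse matrices in $\ell$ have norm at most 2, so $\|\ell_N\|_2\le C$. Passing from $N$ to $A$ moves the points of integration by at most $2\rho$ and subtracts $DR$ from $DS$. Hence $\|\ell_A-\ell_N\|_1\le C\rho$. By the definition of $\epsilon$,
$$\|T_N\|_1\le C(\epsilon+\nu),\qquad\|T_A-T_N\|_0\le C\rho(\epsilon+\nu).$$
Lemma 2.2, applied to $T_N$, now yields
$$\big|\mathrm E_W^A[T_A]-\mathrm E_W^N[T_N]\big|\le C\rho(\epsilon+\nu)+Ce^{-c/\sigma^2}.$$
Insert this in (2.7). Removing the conditioning on $W$ costs at most $\mathcal T(g)$, which proves (2.6). The last claim follows from Lemma 2.1(ii). ∎

To recover (1.1), fix $d$, take $J=\nabla^2V(\hat\theta_{ML})$, and use a large fixed multiple of the Euclidean norm. Under the usual conditions for the Laplace approximation, $\rho$, $\nu$ and $\epsilon$ are $O(1/n)$, and $\mathcal T(g)$ is exponentially small.

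**Corollary 2.1.** In Theorem 2.1, suppose that $\|S\|_4\le b$ and $\pi_N=(\det\nabla^2V)^{1/2}$. Then the hypothesis on $G$ holds with $\nu=C\epsilon$, and
$$\|\mathrm E^A[\theta]-\hat\theta_r\|\le C\epsilon(\epsilon+\rho)+C\,\mathcal T(\|\cdot\|).$$
The last term can be dropped if both posteriors are log-concave.

*Proof.* Differentiating the determinant gives $G=\frac12\mathrm E\,D^2S[Z,(DS)^{-1}Z]$, so $\|G\|_2\le C\epsilon$. Let $g$ be a linear form of norm one. Then $\|\ell_N\|_3\le C$ and $\|T_N\|_2\le C\epsilon$. At the origin,
$$(D\ell_N[u])v=-\tfrac12\,\ell_N\,D^2S[u,(DS)^{-1}v],$$
so $T_N(0)=0$. Applying (2.7) to $T_N/(C\epsilon)$ in place of $g$ gives $|\mathrm E_W^N[T_N]|\le C\epsilon^2+C\delta_1$. Since $e^{-c/\sigma^2}\le C\epsilon^2$, the result follows from (2.7) and (2.6). ∎

### 2.3. Matching with exponential accuracy

Let $\|\cdot\|$ now be the restriction of a norm on $\mathbb C^d$.

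**Condition (C).** For each $\theta\in\Omega$, the matrix $J_\theta=\nabla^2\Psi(\theta)$ is positive definite, and the map
$$z\mapsto J_\theta^{-1}\{\nabla\Psi(\theta+z)-\nabla\Psi(\theta)\}$$
extends holomorphically to the open unit ball of $\mathbb C^d$, with norm at most $b$ there.

In this subsection $\sigma,\epsilon,\omega,\Lambda$ denote the suprema over $J=J_\theta$, $\theta\in\Omega$, and we assume (C) and $\omega\le c$. Set
$$\gamma=\begin{cases}\sigma^2&\text{if the norm comes from a Hermitian inner product,}\\ \epsilon&\text{otherwise,}\end{cases}\qquad\beta_k=\epsilon+k\gamma .$$
For a homogeneous polynomial map $P:\mathbb C^d\to\mathbb C^d$, let $\|P\|$ be its supremum norm on the complex unit ball.

**Lemma 2.3.** If $P$ is homogeneous of degree $j\ge1$, then $\|DP(z)\|\le ej\|P\|$ for $\|z\|\le1$, and $\|\Delta P\|\le36j\beta_j\|P\|$.

*Proof.* Cauchy's estimate on a circle of radius $1/j$ gives the first bound. Applying it twice gives $\|\Delta P\|\le e^2j^2\epsilon\|P\|$, which suffices when $\gamma=\epsilon$.

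In the Hermitian case, let $\|z\|=1$ and $\alpha=|\langle Z,z\rangle|$. Then $\mathrm E\alpha^2\le2\sigma^2$ and $\mathrm E\|Z\|^2=\epsilon$. If $|\zeta|^{-1}=j\alpha+\sqrt j\|Z\|$, then $\|z+\zeta Z\|^2\le1+3/j$. Cauchy's estimate in $\zeta$ gives
$$\|D^2P(z)[Z,Z]\|\le4e^{3/2}\big(j^2\alpha^2+j\|Z\|^2\big)\|P\|.$$
Take expectations and use $8e^{3/2}<36$. ∎

We will obtain the $a_k$ by solving a heat equation backward. Fix a point of $\Omega$, move it to the origin, and subtract from $\Psi$ its affine part there. This does not alter the $a_k$. Put $J=\nabla^2\Psi(0)$ and $S=J^{-1}\nabla\Psi$, continued analytically as in (C).

Since $S(0)=0$ and $DS(0)=I$, Cauchy's estimates and the contraction principle give a holomorphic inverse $S^{-1}$, bounded by 1, on a ball whose radius depends only on $b$. Define
$$\phi(y)=y^\top J\theta-\Psi(\theta)-\tfrac12y^\top Jy,\qquad\theta=S^{-1}(y).$$
Then $J^{-1}\nabla\phi(y)=S^{-1}(y)-y=\sum_{j\ge2}P_j(y)$, with $P_j$ homogeneous of degree $j$.

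Multiplying the norm by $\lambda$ multiplies $\|P_j\|$ by $\lambda^{1-j}$. After one such rescaling, with $\lambda$ depending only on $b$, we may assume that
$$\sum_je^{3j}\|P_j\|\le\kappa/2,\qquad\|DS-I\|_0\le1/4,\qquad\|S\|_3\le C.\tag{2.8}$$
The rescaling changes the quantities of Definition 2 only by constant factors.

**Lemma 2.4.** There are functions $u_k(t,z)$, for $k\ge0$ and $0\le t\le1$, holomorphic in $\|z\|<e$ and real for real $z$, such that
$$\partial_tu_k+\tfrac12\sum_{i=0}^kw_i^\top Jw_{k-i}+\tfrac12\Delta u_{k-1}=0,\qquad w_k=J^{-1}\nabla u_k.\tag{2.9}$$
Here $u_{-1}=0$, $u_0(0,\cdot)=\phi$, and $u_k(0,\cdot)=0$ for $k\ge1$. They satisfy
$$\|w_k(t,\cdot)\|_1\le\tfrac\kappa2(5\beta_k)^k,\qquad\|w_k(t,\cdot)\|_2\le C(5\beta_k)^k.\tag{2.10}$$

*Proof.* We first solve (2.9) in formal power series. Give the degree $j$ part of $u_k$ the weight $j+2k$, and set all parts of weight below 3 to zero. The quadratic term in the equation for any part involves only parts of smaller weight. The Laplacian term involves a part of equal weight and smaller $k$. So the parts are determined successively, as polynomials in $t$.

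The degree $j$ parts $w_{k,j}$ of $w_k$ obey
$$\partial_tw_{k,j}=-\sum_{\substack{k_1+k_2=k\\ j_1+j_2=j+1}}Dw_{k_1,j_1}[w_{k_2,j_2}]-\tfrac12\Delta w_{k-1,j+2}.$$
Fix integers $L\ge1$ and $m$. For $k\le L$, put $\varrho_k(t)=\exp(3-t-k/L)\in[e,e^3]$. Let
$$\mathcal M(t)=\sum_{k\le L,\ j+2k\le m}(5\beta_L)^{-k}\varrho_k(t)^j\,\|w_{k,j}(t)\|,$$
and let $\mathcal D(t)$ be the same sum with an extra factor $j$. The function $\mathcal M$ is Lipschitz, and its derivative has three contributions.

Differentiating the radii contributes $-\mathcal D$. The quadratic terms contribute at most $\mathcal D\mathcal M$, by Lemma 2.3 and the inequality
$$e\,\varrho_k^{\,j_1+j_2-1}\le\varrho_{k_1}^{\,j_1}\varrho_{k_2}^{\,j_2}.$$
For the Laplacian terms, use $\varrho_k^{\,j-2}\le e^{-2}e^{-j/L}\varrho_{k-1}^{\,j}$ and $\beta_je^{-j/L}\le\beta_L$. By Lemma 2.3 they contribute at most $18\mathcal D/(5e^2)\le\mathcal D/2$.

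Thus $\mathcal M'\le\mathcal D(\mathcal M-1/2)$ almost everywhere. By (2.8), $\mathcal M(0)\le\kappa/2$, so $\mathcal M\le\kappa/2$ on $[0,1]$. Let $m\to\infty$ and take $L=\max(k,1)$ to obtain
$$\sum_je^j\|w_{k,j}(t)\|\le\tfrac\kappa2(5\beta_k)^k.$$
The series therefore converge locally uniformly in $\|z\|<e$, uniformly in $t$, and their sums solve (2.9). Cauchy's estimates give (2.10). ∎

Put $\bar L=\lfloor1/(40\gamma)\rfloor$. We may assume $\epsilon\le1/40$, so that $\bar L\ge1$, $d\le\Lambda$, and $5\beta_k\le1/4$ for $k\le\bar L$.

**Lemma 2.5.** (i) For $1\le k\le\bar L$, we have $J^{-1}\nabla a_k=w_k(1,\cdot)$ on $B$.

(ii) The probability measure on $W$ with density proportional to $\exp(-\Psi+a_1+\dots+a_{\bar L})$ has mean of norm at most $C\Lambda e^{-c/\gamma}$.

*Proof.* For $0<s\le1$, let $u=\sum_{k\le\bar L}s^ku_k$ and $w=J^{-1}\nabla u$. Then $\|w\|_1\le\kappa$. By (2.9), the residual $\mathcal E=\partial_tu+\frac12w^\top Jw+\frac s2\Delta u$ equals
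$$\tfrac12\sum_{i,k\le\bar L,\ i+k>\bar L}s^{i+k}w_i^\top Jw_k+\tfrac12s^{\bar L+1}\operatorname{tr}Dw_{\bar L}.$$
Since $|\operatorname{tr}Dw_{\bar L}|\le d\|Dw_{\bar L}\|$, (2.10) gives on $B$
$$|\mathcal E|\le C\Lambda s^{\bar L+1}2^{-\bar L},\qquad\|J^{-1}\nabla\mathcal E\|\le C2^{-\bar L}.\tag{2.11}$$

For real $y$ with $\|y\|\le\kappa$, let $\mu_t$ be the measure on $W$ whose density is $e^{u(t,z)/s}$ times the $\mathrm N(y,stJ^{-1})$ density. Lemma 2.1(i) applies to its normalization, with $st$ in place of $s$ and $F(z)=z-y-tw$. For $f(t,z)$ that is $C^1$ in $t$, $C^2$ in $z$ and supported in $\{q\le1/2\}$, the heat equation and integration by parts give
$$\frac d{dt}\int f\,d\mu_t=\int\Big(\mathcal Af+\frac{\mathcal E}sf\Big)d\mu_t,\qquad\mathcal Af=\partial_tf+\frac s2\Delta f+Df[w].\tag{2.12}$$
In particular, $\mathcal I(t)=\int\chi\,d\mu_t$ satisfies
$$\mathcal I(0+)=e^{\phi(y)/s},\qquad|(\log\mathcal I)'|\le\eta_s:=C\Lambda s^{\bar L}2^{-\bar L}+C\delta_s.\tag{2.13}$$

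(i) Let $y$ be near 0. By (2.9) with $k=0$, the field $w_0$ is constant along the solution of $\dot z=w_0(t,z)$, $z(0)=y$. This solution therefore ends at $\theta=S^{-1}(y)$, and $u_0$ increases along it by $\frac12(\theta-y)^\top J(\theta-y)$. Hence
$$u_0(1,\theta)=\tfrac12\theta^\top J\theta-\Psi(\theta)$$
near 0, and on $B$ by analyticity. Substitution gives
$$e^{-\phi(y)/s}\mathcal I(1)=\frac{(\det J)^{1/2}}{(2\pi s)^{d/2}}\int\chi(z)\exp\Big\{-\frac{\Gamma(z,\theta)}s+\sum_{k=1}^{\bar L}s^{k-1}u_k(1,z)\Big\}dz.$$
Let $s\downarrow0$ with everything else fixed. By (2.13), the left side is $1+O(s^{\bar L})$. Since $\Psi$ is strictly convex on $B$, this is the relation (2.1). Uniqueness shows that $u_k(1,\cdot)-a_k$ is constant near 0, and hence on $B$ by analyticity.

(ii) Take $s=1$ and $y=0$. By (i), $\mu_1$ is proportional to the measure in the statement. We have $\eta_1\le C\Lambda e^{-c/\gamma}$. The claim is trivial if $\eta_1>1$, so assume $\eta_1\le1$. Then $\mathcal I(t)\le e\,\mathcal I(1)$.

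Put $Y(t,z)=z+(1-t)w(t,z)$. Then $Y(0,0)=0$, $Y(1,z)=z$ and $\mathcal AY=(1-t)J^{-1}\nabla\mathcal E$. Also
$$\mathcal A(\chi Y)=\chi\,\mathcal AY+Y\mathcal A\chi+DY[J^{-1}\nabla\chi].$$
The last two terms are bounded and vanish where $q\le1/4$. By (2.11), (2.12) and Lemma 2.1(i), the derivative of $\int\chi Y\,d\mu_t$ has norm at most $C\eta_1\mathcal I(t)$. Thus $\|\int\chi z\,d\mu_1\|\le C\eta_1\mathcal I(1)$. After normalization, removing $\chi$ costs at most $\delta_1$. ∎

**Theorem 2.2.** Assume (C) and $\omega\le c$. Let $\hat\theta_r$ be a stationary point of $\Psi$ with $\hat\theta_r+B\subset\Omega$. For every integer $0\le L\le c/\gamma$, the posterior under $\pi_L$ is proper, and
$$\big\|\mathrm E^{(L)}[\theta]-\hat\theta_r\big\|\le\{C(\epsilon+L\gamma)\}^{L+1}+C\Lambda e^{-c/\gamma}.\tag{2.14}$$
The constants do not depend on $L$, $d$ or the norm.

*Proof.* Let $L\le\bar L$ and $U_L=\Psi-a_1-\dots-a_L$. Apply Lemma 2.5(i) and (2.10) with any $\theta\in\Omega$ as the origin. They give $\|J_\theta^{-1}\nabla^2U_L(\theta)-I\|\le\kappa$, so $U_L$ is strictly convex on $\Omega$.

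Now take $\hat\theta_r$ as the origin. The field
$$F_L=J^{-1}\nabla U_L=S-\sum_{k=1}^Lw_k(1,\cdot)$$
satisfies (2.5) and $\|DF_L-I\|_0\le1/2$. By the contraction principle it has a zero inside $B$. A strictly convex function with a minimum grows at least linearly, so the posterior is proper and log-concave. By Lemma 2.1(ii), conditioning on $W$ changes its mean by at most $C\delta_1$.

For $L<k\le\bar L$, the bounds $\beta_k\le\beta_{L+1}k/(L+1)$ and $5\beta_k\le1/4$ give
$$(5\beta_k)^k\le(5\beta_{L+1})^{L+1}(e/4)^{k-L-1}.$$
Since $\beta_{L+1}\le2\beta_L$, summation yields $\|F_L-F_{\bar L}\|_0\le(C\beta_L)^{L+1}$. Apply Lemma 2.2 to linear forms of norm one, and then use Lemma 2.5(ii). ∎

The two theorems together identify the leading error.

**Corollary 2.2.** In Theorem 2.2, with constants now allowed to depend on $L$,
$$\mathrm E^{(L)}[\theta]-\hat\theta_r=-J_{\hat\theta_r}^{-1}\nabla a_{L+1}(\hat\theta_r)+O\big(\epsilon^{L+2}+\Lambda e^{-c/\gamma}\big).$$

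*Proof.* Take $\hat\theta_r=0$. Apply Theorem 2.1 to linear $g$, with $\Psi$, $\exp(a_1+\dots+a_L)$ and $\exp(a_{L+1})$ in the roles of $V$, $\pi_N$ and $\pi_r$. By (2.10), $\nu=O(\epsilon)$ and $\rho=O(\epsilon^{L+1})$. The penalized mode solves $S(z)=w_{L+1}(1,z)$, so it equals $w_{L+1}(1,0)+O(\rho^2)$. Finally, bound $\mathrm E^{(L+1)}[\theta]$ by (2.14). ∎

## 3. Examples

Here $|\cdot|$ is the Euclidean norm.

**Example 3.1** (Normal distribution). Let $\bar x\sim\mathrm N_d(\theta,I/n)$ be observed at 0, and let $J=nI$. Take
$$\pi_r=e^{-n\rho|\theta|^2/2},\qquad\pi_N=e^{n\nu\theta_1},\qquad g=\theta_1/2+|\theta|^2/4.$$
Both modes are 0, and
$$\mathrm E^A[g]=\frac{\nu}{2(1+\rho)}+\frac{\nu^2}{4(1+\rho)^2}+\frac{d}{4n(1+\rho)}.$$
Setting $\rho=0$ gives $\mathrm E^N[g]$. For $\rho\le1$, the left side of (2.6) is therefore at least $\rho(\epsilon+\nu)/8$. So the main term of Theorem 2.1 is sharp in all three quantities.

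The normal model also limits what any prior can achieve.

**Proposition 3.1.** Let $\bar x\sim\mathrm N(\theta,1/n)$ and $\pi_r(\theta)=1/(1+\theta^2)$. There are absolute constants $C$ and $n_0$ with the following property. For $n\ge n_0$ and every prior measure $\Pi$ whose posterior is proper for $|\bar x|\le1$,
$$\sup_{|\bar x|<1}\big|\mathrm E^\Pi[\theta]-\hat\theta_r\big|\ge e^{-Cn}.$$
The measure $\Pi$ may be improper and may depend on $n$.

*Proof.* Denote the supremum by $\eta$. We may assume $2n\eta\le1$. Put $r=\log\pi_r$ and
$$f_\Pi(x)=\int e^{-n(\theta-x)^2/2}\,\Pi(d\theta),\qquad f_n(x)=\max_\theta\pi_r(\theta)e^{-n(\theta-x)^2/2}.$$
Normalize $\Pi$ so that $f_\Pi(0)=f_n(0)=1$. The posterior mean is $x+f_\Pi'/(nf_\Pi)$, and the mode is $x+f_n'/(nf_n)$. Hence $|\log(f_\Pi/f_n)|\le n\eta$ on $[-1,1]$. Since $f_n\le1$, we get $|f_\Pi-f_n|\le2n\eta$ there.

The function $f_\Pi$ is holomorphic in the rectangle $\{|\mathrm{Re}\,z|<1,\ 0<\mathrm{Im}\,z<2\}$ and continuous on its closure. There it satisfies
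$$|f_\Pi(x+iy)|\le f_\Pi(x)e^{ny^2/2}\le e^{2n+1}.$$
Remove the disc $|z-i|\le1/4$ and call the remaining domain $\mathcal G$.

For large $n$, the contraction principle solves $\hat\theta_r=z+r'(\hat\theta_r)/n$ holomorphically near $\overline{\mathcal G}$, with $\hat\theta_r=z+O(1/n)$. Therefore
$$f_n=(1+\hat\theta_r^2)^{-1}\exp\{-r'(\hat\theta_r)^2/(2n)\}$$
extends holomorphically and tends uniformly to $1/(1+z^2)$ on $\overline{\mathcal G}$.

The circle $|z-i|=1/2$ has length $\pi$. The integral of $f_\Pi$ over it is zero, while that of $f_n$ tends to $\pi$. Thus $|f_\Pi-f_n|\ge1/2$ somewhere on the circle. On this circle, the harmonic measure of $[-1,1]$ in $\mathcal G$ is at least an absolute constant $h>0$. Subharmonicity of $\log|f_\Pi-f_n|$ gives $1/2\le(2n\eta)^hCe^{2n}$, and the claim follows. ∎

**Example 3.2** (Exponential family). Let $p(x|\theta)\propto\exp n\{\bar x^\top\theta-M(\theta)\}$ and $M_r=M-n^{-1}\log\pi_r$. Suppose that $\nabla^2M_r\succeq b^{-1}I$ on $\Omega$. Suppose also that $\nabla M_r$ extends holomorphically, with $|\nabla M_r|\le b$, to the complex ball of radius $1/b$ about each point of $\Omega$.

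With the norm $b|\cdot|$, Condition (C) holds with a constant depending only on $b$. Moreover $\epsilon=\omega^2\le Cd/n$, $\gamma\le C/n$ and $\Lambda\le Cn$. Theorem 2.2 gives the following.

**Proposition 3.2.** If $d\le cn$, $L\le cn$ and $\hat\theta_r\in\Omega$ is farther than $1/b$ from $\partial\Omega$, then
$$\big|\mathrm E^{(L)}[\theta]-\hat\theta_r\big|\le\{C(d+L)/n\}^{L+1}+Ce^{-cn}.$$
For $L=\lfloor cn\rfloor$ with $c$ small, the right side is exponentially small in $n$.

For fixed $d$ and large $n$, this covers every regular minimal exponential family and every positive real-analytic $\pi_r$, provided that $\overline\Omega$ is compact in the natural parameter space. In particular, it covers the model of Proposition 3.1. The best possible matching error in that model is therefore $e^{-\Theta(n)}$.

**Example 3.3** (Compound Poisson distribution). Let each observation be the sum of a Poisson(1) number of independent $\mathrm N_d(0,I)$ vectors, so that $M(\theta)=e^{\theta^\top\theta/2}-1$. Take $\pi_r=1$ and $\Omega=\{|\theta|<3\}$. The conditions of Example 3.2 hold with $b$ independent of $d$, and $\pi_1$ is the Jeffreys prior on $\Omega$.

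Evaluate (2.2) with $\theta$ on the first axis. For $i,j\ge2$ we have $M_{ii}=e^{|\theta|^2/2}$ and $M_{iijj}=(1+2\delta_{ij})e^{|\theta|^2/2}$. The only nonzero third derivatives are $M_{111}$ and the permutations of $M_{1jj}$. Hence
$$na_2=-\tfrac18d^2e^{-|\theta|^2/2}+d\,f_1(|\theta|^2)+f_2(|\theta|^2),$$
with smooth $f_1,f_2$ free of $d$ and $n$. When $|\hat\theta_{ML}|=1$, Corollary 2.2 yields
$$\mathrm E^{(1)}[\theta]-\hat\theta_{ML}=-\frac{d^2}{16e\,n^2}\,\hat\theta_{ML}+O\Big(\frac d{n^2}+\frac{d^3}{n^3}\Big).$$
So the term $\epsilon^2$ in Corollary 2.1 is attained. In the range $d\le cn$, the Jeffreys posterior mean is within $o(n^{-1/2})$ of this MLE if and only if $d=o(n^{3/4})$. The corrected prior is exponentially accurate throughout the range.

## 4. Extension to many strata

Consider $K$ two-by-two tables with a common log odds ratio. The counts $x_k\sim\mathrm{Bi}(m,p_k)$ and $y_k\sim\mathrm{Bi}(m,p_k')$ are independent, with
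$$\operatorname{logit}p_k=\xi_k+\psi,\qquad\operatorname{logit}p_k'=\xi_k.$$
Put $t_k=x_k+y_k$, and let $\hat\xi_k(\psi)$ solve $m(p_k+p_k')=t_k$. The PML prior is
$$\pi_r(\psi)=\prod_k1/pm(t_k|\hat\xi_k(\psi),\psi).$$
Maximizing $p\,\pi_r$ over the $\xi_k$ leaves the conditional likelihood. Hence
$$\hat\theta_r=\big(\hat\xi_1(\hat\psi_{CML}),\dots,\hat\xi_K(\hat\psi_{CML}),\hat\psi_{CML}\big).$$
Fix $a>1$ and restrict all priors to $\Omega=(-a,a)^{K+1}$. Let $\mathrm E^M$ be the posterior mean under $\pi_r\pi_J$, where $\pi_J$ is the Jeffreys prior of the whole model.

**Proposition 4.1.** Suppose that $\|\hat\theta_r\|_\infty\le a-1$ and $\log(K+1)\le cm$. Then, for $1\le L\le cm$,
$$\|\mathrm E^M[\theta]-\hat\theta_r\|_\infty\le Cm^{-2},\qquad\|\mathrm E^{(L)}[\theta]-\hat\theta_r\|_\infty\le(CL/m)^{L+1}+Ce^{-cm}.$$
The constants depend only on $a$. For $L=\lfloor cm\rfloor$ with $c$ small, the second bound is exponentially small in $m$.

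*Proof.* The hypotheses force $m$ to be large and each $t_k/m$ to lie in a fixed compact subset of $(0,2)$. By the implicit function theorem, the $\hat\xi_k(\psi)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-a,a]$.

Put $h_k=p_k(1-p_k)$ and $h_k'=p_k'(1-p_k')$. At the fitted probabilities, Fourier inversion gives
$$pm(t_k|\hat\xi_k(\psi),\psi)=\frac1{2\pi}\int_{-\pi}^\pi f(v)^m\,dv,$$
$$f(v)=e^{-ivt_k/m}(1-p_k+p_ke^{iv})(1-p_k'+p_k'e^{iv}).$$
Near $v=0$ we have $\log f(v)=-(h_k+h_k')v^2/2+O(|v|^3)$. For real $\psi$, $|f(v)|<1$ when $0<|v|\le\pi$. After shrinking the neighborhood, it follows that $|f(v)|\le e^{-cv^2}$ on $[-\pi,\pi]$. Substituting $v/\sqrt m$ for $v$ gives
$$\sqrt{2\pi m}\;pm(t_k|\hat\xi_k(\psi),\psi)=(h_k+h_k')^{-1/2}+o(1)$$
uniformly as $m\to\infty$. By Cauchy's estimate, $(\log\pi_r)'$ is holomorphic and $O(K)$ on a smaller fixed neighborhood.

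At any point of $\Omega$, the $\xi$-block of $J=\nabla^2\Psi$ is diagonal, with $J_{kk}=m(h_k+h_k')$, and $J_{k\psi}=mh_k$. The Schur complement of this block is
$$\Sigma=m\sum_k\frac{h_kh_k'}{h_k+h_k'}+O(K)\asymp Km.$$
Thus $J$ is positive definite, and
$$J^{-1}=\operatorname{diag}(J_{11}^{-1},\dots,J_{KK}^{-1},0)+zz^\top/\Sigma,\qquad z=\Big(-\frac{J_{1\psi}}{J_{11}},\dots,-\frac{J_{K\psi}}{J_{KK}},1\Big)^\top.$$
On a complex polydisc of fixed radius, the $\xi$-components of $\nabla\Psi$ are $O(m)$ and its $\psi$-component is $O(Km)$. The matrix $J^{-1}$ maps such vectors to vectors with bounded entries. Hence (C) holds for a fixed multiple of the maximum norm. By (2.3),
$$\gamma=\epsilon\le C/m,\qquad\omega^2\le C\log(K+1)/m,\qquad\Lambda\le CKm.$$
Theorem 2.2 gives the second bound, because $Km\,e^{-c/\gamma}$ is exponentially small in $m$ under the restriction on $K$.

The same estimates hold for $V$ in place of $\Psi$. About every point of $\Omega$ they give $\|R\|_2\le C/m$. As in the proof of Corollary 2.1, they also give $\|G\|_2\le C/m$ for $\pi_N=\pi_J$. So the posteriors under $\pi_J$ and $\pi_r\pi_J$ are log-concave. The contraction principle places $\hat\theta_{ML}$ within $C/m$ of $\hat\theta_r$. Corollary 2.1, with a large fixed multiple of the maximum norm, gives the first bound. ∎

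The sampling error of $\hat\psi_{CML}$ has order $(Km)^{-1/2}$. The first bound is negligible against it when $K=o(m^3)$, the range that Sartori (2003) found for the modified profile likelihood. With $L\asymp m$, the second bound is negligible even when $K$ is exponential in $m$.

## 5. Discussions

### 5.1. Matching priors

Hartigan (1998) and Ghosh and Liu (2011) studied priors under which a Bayes estimator reproduces the MLE to second order. The role of the Jeffreys prior for the canonical parameter appears in Ollivier (2015) and Yanagimoto and Ohnishi (2021). Okudo and Yano (2023) gave geometric conditions for a pair of priors to match the mean and the mode up to $o_p(n^{-1})$. Yano (2026) placed such comparisons in a general second-order theory based on reflected diffusions. These results concern a fixed dimension and a fixed order.

In Gaussian linear inverse problems, Gribonval and Machart (2013) showed that a posterior mean is exactly a posterior mode under another prior. Propositions 3.1 and 3.2 measure how nearly the converse holds for a normal mean.

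### 5.2. Laplace approximation

Katsevich (2023) bounded the error of a skew-corrected posterior mean when $d^2\lesssim n$. Katsevich and Katsevich (2026) expanded posterior means to any fixed order $L$, with error $O(d^{L+1}/n^L)$ up to logarithmic factors, and showed that the successive terms are governed by powers of $d/n$. Their results give polynomial accuracy when $d$ is below a power of $n$ less than one, under Euclidean bounds on the derivatives. Theorems 2.1 and 2.2 allow $d\asymp n$, and Theorem 2.2 allows the order to grow with $n$. The freedom to choose the norm is needed in Section 4, where the standardized Euclidean norm of the third derivative grows like $\sqrt K$.

Several of our tools are classical. The identity (2.7) is of Stein's type, Lemma 2.1(ii) adapts an argument of Borell (1974), and Lemma 2.2 uses synchronous coupling. Formally, the $a_k$ are the terms of the logarithm of Daniels' (1954) saddlepoint expansion for the convex conjugate of $\Psi$. Equation (2.9) comes from the Hopf–Cole transformation. Majorants for such equations were used by Brydges and Kennedy (1987), and the shrinking radius is the Cauchy–Kovalevskaya device. Exponential accuracy through optimal truncation is familiar in fixed dimension from the calculus of analytic symbols (Sjöstrand, 1982).

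### 5.3. Limitations

The corrected prior depends on the sample size, as the PML prior does, and it is restricted to a region where (C) holds. Outside canonical exponential families it also depends on the observed information. We have not verified (C) for dense regression designs with $d\asymp n$, nor optimized the constants, nor studied the cost of computing $a_k$ for large $k$. Finally, the theorems show that the conditional MLE is very nearly a posterior mean. They make no claim that a posterior mean dominates it in risk.

## References

Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239–252.

Brydges, D.C., Kennedy, T., 1987. Mayer expansions and the Hamilton–Jacobi equation. J. Statist. Phys. 48, 19–49.

Daniels, H.E., 1954. Saddlepoint approximations in statistics. Ann. Math. Statist. 25, 631–650.

Ghosh, M., Liu, R., 2011. Moment matching priors. Sankhya Ser. A 73, 185–201.

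Gribonval, R., Machart, P., 2013. Reconciling "priors" & "priors" without prejudice? Adv. Neural Inf. Process. Syst. 26.

Hartigan, J.A., 1998. The maximum likelihood prior. Ann. Statist. 26, 2083–2103.

Katsevich, A., 2023. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Katsevich, A., Katsevich, A., 2026. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Okudo, M., Yano, K., 2023. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

Ollivier, Y., 2015. Laplace's rule of succession in information geometry. arXiv:1503.04304.

Pisier, G., 2012. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 237–323.

Sartori, N., 2003. Modified profile likelihoods in models with stratum nuisance parameters. Biometrika 90, 533–549.

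Sjöstrand, J., 1982. Singularités analytiques microlocales. Astérisque 95.

Tanaka, H., 1979. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 9, 163–177.

Yanagimoto, T., Miyata, Y., 2024. A pair of novel priors for improving and extending the conditional MLE. J. Statist. Plann. Inference 231, 106117. arXiv:2207.03092.

Yanagimoto, T., Ohnishi, T., 2021. A characterization of Jeffreys' prior with its implications to likelihood inference. In: Pioneering Works on Distribution Theory. Springer, 103–121.

Yano, S., 2026. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355.
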